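\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\J}{\mathbb{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Up to an All-Pass Factor, the Pump Cost of a Stable Linear Quantum Stochastic System Is the Area under Its Squeezing Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
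This paper determines how much pump is needed to build a linear quantum stochastic system from cavities, mirrors and classically pumped crystals. Let $G$ be a physically realizable transfer function on any number of fields, with no poles on the imaginary axis, and let $\cA(G)$ be the frequency integral of the sum of its squeezing parameters. It is shown that the infimum of the total pump amplitude, over all such networks that realize $G$ up to a scalar all-pass factor, equals $\cA(G)$. The lower bound is a gain-bandwidth inequality that allows feedback, auxiliary fields and any number of crystals. Conversely, if $\cA(G)$ is finite, then the bound is approached by stable pure cascades, without auxiliary fields, whose transfer functions are exactly $G$ times a scalar all-pass function. Each component of these cascades has at most two modes and one crystal. Neither the all-pass factor nor the second mode can be dispensed with. As consequences, the optimal pump power with $N$ crystals is asymptotic to $\cA(G)^2/N$, and the limiting cost of approximating $G$ on a band is the area over that band. Examples involving parametric amplifiers illustrate the results.
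\end{abstract}

\section{Introduction}

Linear quantum stochastic systems \cite{JNP08,NJD09,GJN10} model oscillators that have a quadratic Hamiltonian and are linearly coupled to travelling fields. They serve as amplifiers, sources of squeezed and entangled light, filters and coherent controllers. A passive system of this kind can be assembled from cavities and beam splitters. An active one also needs nonlinear crystals, or their microwave counterparts, and these have to be pumped.

The synthesis theory of these systems has mainly concerned the existence of realizations. General systems can be built with direct interactions between oscillators \cite{NJD09}, and a method based on static feedback is given in \cite{GP15}. Passive transfer functions have pure cascade realizations \cite{Nurd10,Pet11}, and Nurdin, Grivopoulos and Petersen \cite{NGP16} extended this to generic active ones. In their closing example, a nondegenerate optical parametric amplifier (NOPA) is replaced by two degenerate parametric amplifiers (DPAs) in cascade, which together use half the pump power. This raises a basic question. How little pump suffices for a given system, and does one lose anything by insisting on a cascade?

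Answers are known in two special situations. For an amplifier with one pumped element, the matching theory of Bode and Fano \cite{Fano50} gives a limit on the integral of the logarithmic gain, together with networks that approach it \cite{YS60,Aron61,KF61}; see \cite{NA22} for modern matching designs. For a single symplectic matrix, with no dependence on frequency, Idel, Lercher and Wolf \cite{ILW16} proved that the least total squeezing interaction is the sum of the squeezing parameters. A general system has several squeezing parameters, which need not be logarithms of rational functions, and the squeezed supermodes change with frequency \cite{GTDP20}. Amplifiers with several pumps can also escape the usual gain-bandwidth tradeoff of a single resonator \cite{Met22,Zap26}. To our knowledge, the optimal pump has not been determined in this generality.

This paper determines it, for realization up to a scalar all-pass factor. We consider finite, time-invariant networks in which the fields couple passively to the modes and all activity comes from classically pumped crystals. If $G$ has no poles on the imaginary axis and $e^{\pm r_j(\omega)}$, $r_j\geq 0$, are the singular values of $G(\imath\omega)$, then the infimum of the total pump amplitude is
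$$
\cA(G)=\frac{1}{2\pi}\int_{-\infty}^{\infty}\sum_{j=1}^m r_j(\omega)\,d\omega .
$$
When $\cA(G)$ is finite, the infimum is unchanged if we allow only stable pure cascades, on the same fields, of components with at most two modes. Thus feedback and auxiliary fields save no pump. The all-pass factor is a frequency-dependent delay common to all quadratures. It changes no output power spectrum for any stationary input, although it does matter inside a feedback loop. We show that the formula is false without it. We also show that the formula is false, by an unbounded factor, for cascades of one-mode components.

The lower bound is short. It combines the classical device of reversing the sign of a negative resistance \cite{YS60} with a determinant estimate; determinants are also used in the passive multiport bounds of \cite{NH17}. Most of the work is in the converse, where a finite cascade must reproduce a rational matrix exactly while wasting arbitrarily little pump.

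Section \ref{sec:prelim} sets up the model and the realization problem. Section \ref{sec:bound} proves the gain-bandwidth inequality. Section \ref{sec:fact} develops a factorization of symplectic transfer functions, which is used in Section \ref{sec:main} to obtain the main theorem, its consequences and the examples. Section \ref{sec:concl} concludes, and one proof is given in an appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $\imath=\sqrt{-1}$. A star denotes the conjugate of a number or the adjoint of an operator, and $X^{\top}$, $X^{\#}$, $X^{\dag}$ are the transpose, entrywise conjugate and conjugate transpose of a matrix. Let $\J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $\J_n=I_n\otimes\J$ and $\sigma=\diag(1,-1)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Let $\cR$ be the ring of proper real rational functions of $s$ with no poles on the imaginary axis. For a real rational matrix $X$ put $X^{\sim}(s)=X(-s)^{\top}$, so that $X^{\sim}=X^{\dag}$ on that axis. A function $b\in\cR$ is {\em all-pass} if $bb^{\sim}=1$. Even functions of $s$ are regarded as functions of $\xi=-s^2$, which equals $\omega^2$ at $s=\imath\omega$. Their {\em degree} means their degree as rational functions of $\xi$. The symbol $\|f\|_1$ always denotes the integral of $|f|$ along the imaginary axis with respect to $\omega$.

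The elementary formula $\int_{\mathbb R}\log(1+a^2/\omega^2)\,d\omega=2\pi|a|$ shows that monic real polynomials $h_1,h_2$ of equal degree satisfy
\begin{equation}
\frac1{2\pi}\int_{\mathbb R}\log\left|\frac{h_1(\imath\omega)}{h_2(\imath\omega)}\right|d\omega
=\frac12\sum_{h_1(z)=0}|\Re z|-\frac12\sum_{h_2(z)=0}|\Re z|. \label{eq:bode}
\end{equation}
Roots and eigenvalues are counted with multiplicity throughout.

\subsection{Linear quantum stochastic systems and their squeezing area}
A system with $n$ modes and $m$ fields has the quadrature form
$$
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
$$
where $x=(q_1,p_1,\ldots,q_n,p_n)^{\top}$. Its real matrices obey the physical realizability conditions \cite{JNP08,GJN10}
$$
A\J_n+\J_nA^{\top}+B\J_mB^{\top}=0,\quad \J_nC^{\top}+B\J_mD^{\top}=0,\quad D\J_mD^{\top}=\J_m .
$$
It is {\em stable} if $A$ is Hurwitz. Its transfer function $G(s)=D+C(sI-A)^{-1}B$ satisfies $G\J_mG^{\sim}=\J_m$. We therefore work with the groups
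$$
\cG_m=\{G\in\cR^{2m\times2m}:G\J_mG^{\sim}=\J_m\},\qquad \cK_m=\{U\in\cG_m:UU^{\sim}=I\},
$$
both of which are closed under $G\mapsto G^{\sim}$.

Let $\Theta$ be the unitary matrix that maps $(q_1,p_1,\ldots,q_m,p_m)$ to $2^{-1/2}(q+\imath p,q-\imath p)$. Then $\Theta\J_m\Theta^{\dag}=\diag(-\imath I,\imath I)$. Elements of $\cK_m$ commute with $\J_m$, so they are exactly the matrices of the form
\begin{equation}
U(s)=\Theta^{\dag}\diag\big(u(s),u(s^*)^{\#}\big)\Theta, \label{eq:K}
\end{equation}
where $u$ is a complex rational $m\times m$ matrix that is unitary on the imaginary axis.

At each frequency that is not a pole there is a Bloch--Messiah decomposition
\begin{equation}
G(\imath\omega)=U_{\omega}\diag\big(e^{r_1(\omega)\sigma},\ldots,e^{r_m(\omega)\sigma}\big)V_{\omega},\qquad r_1\geq\cdots\geq r_m\geq0, \label{eq:BM}
\end{equation}
with unitary $U_\omega,V_\omega$ that commute with $\J_m$; compare \cite{GTDP20}. Indeed, $\log(G^{\dag}G)$ anticommutes with $\J_m$. It is therefore block off-diagonal after conjugation by $\Theta$, and (\ref{eq:BM}) follows from the singular value decomposition of its upper right block. That decomposition, and hence $V_\omega$, can be chosen measurably in $\omega$. By (\ref{eq:BM}), the parts of $G(\imath\omega)$ that commute and anticommute with $\J_m$ have singular values $\cosh r_j$ and $\sinh r_j$, respectively, each twice.

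\begin{definition}
The squeezing spectrum and the squeezing area of $G$ are
$$
r_G(\omega)=\sum_{j=1}^m r_j(\omega),\qquad \cA(G)=\frac1{2\pi}\int_{\mathbb R}r_G(\omega)\,d\omega\in[0,\infty].
$$
\end{definition}

The function $r_G$ is even, and $e^{r_G}$ is the norm of the $m$th exterior power of $G(\imath\omega)$. Hence, as in \cite{ILW16},
\begin{equation}
r_{G_1G_2}\leq r_{G_1}+r_{G_2},\qquad r_{G^{-1}}=r_G. \label{eq:sub}
\end{equation}
For $G\in\cG_m$ the quantities $r_G$ and $\|G^{\dag}G-I\|$ are comparable. Since $G^{\sim}G$ is rational, it follows that
\begin{equation}
\cA(G)<\infty\iff G^{\sim}G=I+O(s^{-2})\ \text{ as }s\to\infty. \label{eq:finite}
\end{equation}

\subsection{Parametric networks and the realization problem}

\begin{definition}
A parametric network is a system with
$$
A=W+P-\tfrac12C^{\top}C,\qquad B=-C^{\top}D,\qquad C\J_n=\J_mC,
$$
where $W$ is skew-symmetric and commutes with $\J_n$, $D$ is orthogonal and commutes with $\J_m$, and $P$ is symmetric and anticommutes with $\J_n$. Its total pump amplitude $\cP$ is the sum of the positive eigenvalues of $P$, that is, half the trace norm of $P$.
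\end{definition}

These are the systems with an arbitrary quadratic Hamiltonian, a unitary scattering matrix, and coupling operators that involve only the annihilation operators $a_j=(q_j+\imath p_j)/2$. Active couplings and static squeezers are idealizations, obtained as limits of such networks \cite{NJD09,GJN10}. Losses are modelled by further fields.

The matrix $P$ comes from the crystals. A {\em crystal} of amplitude $\epsilon>0$ is a term $\frac{\imath\epsilon}{2}(e^{\imath\phi}a_j^*a_k^*-e^{-\imath\phi}a_ja_k)$ in the Hamiltonian, with $j=k$ allowed. It contributes a matrix of trace norm $2\epsilon$ to $P$. Thus crystals of amplitudes $\epsilon_1,\ldots,\epsilon_N$ give $\cP\leq\sum_k\epsilon_k$, with equality if they act on disjoint sets of modes. Their {\em pump power} is $\sum_k\epsilon_k^2$. These normalizations agree with the example in \cite{NGP16}.

Every well-posed connection of outputs to inputs, whether in series or in feedback, turns parametric networks into a parametric network, and their pump amplitudes add. To see this, note that the identity
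$$
2x^{\top}(Ax+Bu)=|u|^2-|Cx+Du|^2+2x^{\top}Px
$$
for real vectors $x,u$ survives such connections, with $P$ the direct sum of the original matrices. So does the property that $A-P$, $B$, $C$ and $D$ intertwine the matrices $\J_k$.

\begin{definition}
\label{def:real}
A parametric network realizes $G\in\cG_m$ up to an all-pass factor if its transfer function from $m$ of its input fields to $m$ of its output fields is $bG$ for some scalar all-pass $b$. The network may have further fields and may be unstable. The pump cost of $G$ is the infimum of $\cP$ over these networks.
\end{definition}

Our cascades use three components. An {\em interferometer} is a parametric network with no modes. An {\em empty cavity} is a stable one with one mode and $P=0$. A {\em section} is a stable one with one field, one crystal and at most two modes. In a cascade, a section acts on the first field and the other fields bypass it.

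\section{A gain-bandwidth inequality}
\label{sec:bound}
This section bounds the squeezing area of an arbitrary parametric network and exhibits networks for which the bound is an equality.

\begin{theorem}
\label{thm:bound}
The transfer function $G$ of a parametric network satisfies
$$
\cA(G)+\sum_{z\in{\rm spec}(A),\ \Re z>0}\Re z\ \leq\ \cP .
$$
\end{theorem}
\begin{proof}
We may take $D=I$. Write $P=P_+-P_-$ for its decomposition into positive and negative parts, and put
$$
F=(2P_+)^{1/2},\qquad A_1=A-F^{\top}F,\qquad C_1=\begin{bmatrix}C\\F\end{bmatrix}.
$$
Then $-A_1-A_1^{\top}=C_1^{\top}C_1+2P_-\geq C_1^{\top}C_1$. In particular, the spectrum of $A_1$ lies in the closed left half plane.

Suppose that $\imath\omega$ is an eigenvalue of neither $A$ nor $A_1$. Let $R=(\imath\omega I-A_1)^{-1}$ and $S=I-C_1RC_1^{\top}$. The matrix $S$ is a contraction, because
$$
I-S^{\dag}S=C_1R^{\dag}\big(-A_1-A_1^{\top}-C_1^{\top}C_1\big)RC_1^{\top}\geq0 .
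$$
Partition $S$ according to the two blocks of $C_1$. The matrix determinant and inversion lemmas give
$$
\det S_{22}=\frac{\det(\imath\omega I-A)}{\det(\imath\omega I-A_1)},\qquad S_{11}-S_{12}S_{22}^{-1}S_{21}=G(\imath\omega).
$$
Let the columns of $Y_1$ and $Y_2$ be the first $m$ left and right singular vectors of $G(\imath\omega)$. The Schur complement formula yields
$$
e^{r_G(\omega)}|\det S_{22}|=\left|\det\begin{bmatrix}Y_1^{\dag}S_{11}Y_2&Y_1^{\dag}S_{12}\\S_{21}Y_2&S_{22}\end{bmatrix}\right|\leq1,
$$
since the last matrix is again a contraction. Take logarithms and integrate with (\ref{eq:bode}). If $\varrho$ is the sum over the spectrum in the statement, we obtain
$$
\cA(G)\leq-\tfrac12\tr A_1-\tfrac12(-\tr A+2\varrho)=\tr P_+-\varrho ,
$$
as required.
\end{proof}

Let $\Lambda$ be the multiplicative group of even $\lambda\in\cR$ that are positive on the imaginary axis and equal $1$ at infinity. Each has a factorization $\lambda=gg^{\sim}$ with a unique $g=h_+/h_-$, where $h_\pm$ are monic real Hurwitz polynomials whose degree is that of $\lambda$. Define
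$$
Z(\lambda)=\diag(g,1/g^{\sim})\in\cG_1,\qquad \alpha(\lambda)=\cA(Z(\lambda))=\frac1{4\pi}\|\log\lambda\|_1 .
$$
The map $Z$ is a homomorphism. The next lemma is a state space form of the classical synthesis with one active element \cite{YS60,Aron61,KF61}.

\begin{lemma}
\label{lem:section}
Let $\lambda\in\Lambda$ have degree $d$, with $\lambda>1$ for $0\leq\xi<\infty$. There is a stable parametric network with one field, $d$ modes and one crystal, of amplitude $\alpha(\lambda)$, whose transfer function is $Z(\lambda)$ times an all-pass function.
\end{lemma}
\begin{proof}
By the maximum principle, $|h_-/h_+|<1$ at all finite points of the closed right half plane. Hence $\chi=(h_++h_-)/2$ is Hurwitz. Take a real observable pair $(\ell,F)$, where $\ell$ is a row vector and $F$ has characteristic polynomial $\chi$. Normalize its observability Gramian, so that $F+F^{\top}+\ell^{\top}\ell=0$.

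On the imaginary axis $|h_+|^2-|h_-|^2=2|k|^2$ for a real polynomial $k$ of degree less than $d$. By observability there is $v\in\mathbb R^d$ with $\ell(sI-F)^{-1}v=k/\chi$. For $s=\imath\omega$,
$$
2\Re\big\{v^{\top}(sI-F)^{-1}v\big\}=|k/\chi|^2=2\Re\Big\{\frac{h_+-h_-}{h_++h_-}\Big\}.
$$
The two functions in braces are stable and strictly proper, so they coincide. Therefore $\det(sI-F\pm vv^{\top})=h_\pm$. Comparing traces and using (\ref{eq:bode}) gives $|v|^2=\alpha(\lambda)$.

Now take $A=F\otimes I_2+vv^{\top}\otimes\sigma$, $C=\ell\otimes I_2$, $B=-C^{\top}$ and $D=I_2$. This is a stable parametric network with $P=vv^{\top}\otimes\sigma$. After an orthogonal change of basis in $\mathbb R^d$, the vector $v$ lies along the first coordinate, and there is one crystal of amplitude $|v|^2$. The two quadratures are decoupled, with transfer functions
$$
\frac{\det(sI+F^{\top}\mp vv^{\top})}{\det(sI-F\mp vv^{\top})}=(-1)^d\frac{h_\pm^{\sim}}{h_\mp}.
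$$
Thus the transfer function is $(-1)^d(h_+^{\sim}/h_+)Z(\lambda)$.
\end{proof}

\begin{example}
The phase-preserving power gain between two ports is the squared modulus of an entry of the upper left block of $\Theta G(\imath\omega)\Theta^{\dag}$, so it is at most $\cosh^2r_1(\omega)$. Suppose that this gain is at least $\Gamma_0>1$ on a band of positive frequencies of width $\Omega$. Since $r_G$ is even, Theorem \ref{thm:bound} gives
$$
\cP\geq\frac{\Omega}{\pi}\,{\rm arccosh}\sqrt{\Gamma_0}.
$$
This is sharp. Apply Lemma \ref{lem:section} to $\lambda=1+h/(1+\xi)$, where $h>0$ is a polynomial in $1/(1+\xi)$ chosen so that $\frac12\log\lambda$ approximates the rectangular profile from above in $L^1$. For this task, no arrangement of several crystals improves on one crystal of the same total amplitude.
\end{example}

\section{A factorization of symplectic transfer functions}
\label{sec:fact}
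Call $\lambda\in\Lambda$ {\em elementary} if it has degree at most two and $\lambda>1$ for $0\leq\xi<\infty$. For such $\lambda$ the network of Lemma \ref{lem:section} is a section. In this section we study exact factorizations
\begin{equation}
G=U_0Z(\lambda_1)U_1\cdots Z(\lambda_N)U_N,\qquad U_k\in\cK_m,\quad\lambda_k\text{ elementary}, \label{eq:word}
\end{equation}
where each $Z(\lambda_k)$ acts on the first field. Let $c(G)$ be the infimum of $\sum_k\alpha(\lambda_k)$ over all of them, with $c(G)=\infty$ if there is none. Our aim is to show that $c=\cA$.

Clearly $c(G_1G_2)\leq c(G_1)+c(G_2)$, and $c$ is unchanged by multiplication by $\cK_m$ on either side. Appending idle fields, in any position, does not increase $c$. We begin with one field.

\begin{lemma}
\label{lem:equiv}
If $G_1,G_2\in\cG_1$ have the same Frobenius norm at every point of the imaginary axis, then $G_2=UG_1V$ with $U,V\in\cK_1$. In particular, $c(G_1)=c(G_2)$.
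\end{lemma}
\begin{proof}
For $G\in\cG_1$ the matrix $\Phi=G^{\sim}G$ is positive definite on the axis and satisfies $\Phi\J\Phi=\J$. Hence $\det\Phi=1$. Every $2\times2$ matrix satisfies $\Phi\J\Phi^{\top}=(\det\Phi)\J$, so $\Phi$ is symmetric. As $\Phi^{\sim}=\Phi$, it is also even, and it is real on the axis. There we have
$$
\Theta\Phi\Theta^{\dag}=\begin{bmatrix}t&\zeta\\ \zeta^*&t\end{bmatrix},\qquad t=\tfrac12\|G\|_F^2,\qquad|\zeta|^2=t^2-1,
$$
where $\zeta=(\Phi_{11}-\Phi_{22})/2+\imath\Phi_{12}$ is an even rational function.

Apply this to $G_1$ and $G_2$, which have the same $t$. If $t\equiv1$, both lie in $\cK_1$. Otherwise $\zeta_1/\zeta_2$ is even and has modulus one on the axis. It therefore equals $e^{2\imath\theta}\prod_z(s+z^*)/(s-z)$, where $z$ runs over its poles, and these occur in pairs $\pm z$. Put
$$
v(s)=e^{\imath\theta}\prod_{\Re z<0}\frac{s+z^*}{s-z},
$$
so that $v(s)v(-s)=\zeta_1/\zeta_2$. Let $V\in\cK_1$ correspond to $v$ by (\ref{eq:K}). The substitution $\Phi\mapsto V^{\sim}\Phi V$ fixes $t$ and divides $\zeta$ by $v(s)v(-s)$. Thus $(G_1V)^{\sim}G_1V=G_2^{\sim}G_2$, and $U=G_2(G_1V)^{-1}$ belongs to $\cK_1$.
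\end{proof}

In particular, $c(Z(1/\lambda))=c(Z(\lambda))$. Let $\cE$ be the set of even $f\in\cR$ that vanish at infinity. For $f\in\cE$ define the shear
$$
T(f)=\begin{bmatrix}1&f\\0&1\end{bmatrix}\in\cG_1 .
$$
Shears are useful for exact corrections because $T(f_1+f_2)=T(f_1)T(f_2)$. Call a real rational function $\gamma(\xi)$ a {\em cosine} if $\gamma^2+\beta^2=1$ for another real rational function $\beta(\xi)$.

\begin{lemma}
\label{lem:shear}
Let $\gamma$ be a cosine and let $y\in\cE$ satisfy $y>-1/2$ for $\xi\geq0$. Put $\lambda_1=1+y$, $\lambda_2=(1+2y)/(1+y)$ and $\lambda_3=1+2y$. Then
$$
c(T(4\gamma y))\leq4c(Z(\lambda_1))+4c(Z(\lambda_2))+2c(Z(\lambda_3)).
$$
\end{lemma}
\begin{proof}
The matrix $O=\left[\begin{smallmatrix}\gamma&\beta\\-\beta&\gamma\end{smallmatrix}\right]$ lies in $\cK_1$. For $\lambda\in\Lambda$ let $\psi(\lambda)=\lambda-1/\lambda$. On the axis,
$$
\|Z(\lambda)OZ(\lambda)\|_F^2=\gamma^2(\lambda^2+\lambda^{-2})+2\beta^2=2+\gamma^2\psi(\lambda)^2=\|T(\pm\gamma\psi(\lambda))\|_F^2 .
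$$
By Lemma \ref{lem:equiv}, $c(T(\pm\gamma\psi(\lambda)))\leq2c(Z(\lambda))$. Moreover,
$$
\psi(\lambda_1)=y+\frac y{1+y},\quad\psi(\lambda_2)=\frac y{1+y}+\frac y{1+2y},\quad\psi(\lambda_3)=2y+\frac{2y}{1+2y}.
$$
Hence $4y=2\psi(\lambda_1)-2\psi(\lambda_2)+\psi(\lambda_3)$, and the result follows from the additivity of shears.
\end{proof}

The next theorem says that a squeezer of any degree can be split into sections with arbitrarily little waste. Its proof relies on Lemmas \ref{lem:equiv} and \ref{lem:shear} and is given in the appendix.

\begin{theorem}
\label{thm:scalar}
$c(Z(\lambda))\leq\alpha(\lambda)$ for every $\lambda\in\Lambda$.
\end{theorem}

We now turn to several fields. In the next two lemmas the quadratures are ordered as $(q_1,\ldots,q_m,p_1,\ldots,p_m)$, so that the symplectic form is $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. The first is the Iwasawa decomposition over $\cR$.

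\begin{lemma}
\label{lem:iwasawa}
Every $G\in\cG_m$ has a factorization over $\cR$ of the form
\begin{equation}
G=U\begin{bmatrix}\Gamma&0\\0&(\Gamma^{\sim})^{-1}\end{bmatrix}\begin{bmatrix}L&0\\0&(L^{\sim})^{-1}\end{bmatrix}\begin{bmatrix}I&Y\\0&I\end{bmatrix}. \label{eq:iwasawa}
\end{equation}
Here $U\in\cK_m$, $L$ is unit upper triangular, $Y=Y^{\sim}$, and $\Gamma=\diag(g_1,\ldots,g_m)$ with $g_j^{\pm1}\in\cR$ and $g_j(\infty)>0$. If $r_G\leq M$ everywhere, then $|\log|g_j||$, $\|L-I\|$ and $\|Y\|$ are bounded at $s=\imath\omega$ by $r_G(\omega)$ times a constant that depends only on $m$ and $M$.
\end{lemma}
\begin{proof}
Partition $\Phi=G^{\sim}G\in\cG_m$ into $m\times m$ blocks, and put $H=\Phi_{11}$ and $Y=H^{-1}\Phi_{12}$. The symplectic identity gives $\Phi_{11}\Phi_{21}=\Phi_{12}\Phi_{11}$ and $\Phi_{11}\Phi_{22}-\Phi_{12}^2=I$. These say that $Y=Y^{\sim}$ and $\Phi_{22}=H^{-1}+YHY$.

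The matrix $H$ is positive definite on the axis and at infinity. Gaussian elimination, followed by scalar spectral factorization of the pivots, therefore gives $H=(\Gamma L)^{\sim}\Gamma L$. The product $G_0$ of the last three factors in (\ref{eq:iwasawa}) lies in $\cG_m$ and satisfies $G_0^{\sim}G_0=\Phi$. Hence $U=GG_0^{-1}\in\cK_m$.

The values of $\log|g_j|$, $L-I$ and $Y$ at $\imath\omega$ are fixed smooth functions of the positive definite matrix $\Phi(\imath\omega)$, and they vanish when that matrix is $I$. These functions are Lipschitz on the compact convex set $e^{-2M}I\leq\Phi\leq e^{2M}I$. Since $\|\Phi-I\|\leq e^{2r_G}-1$, the last assertion follows.
\end{proof}

\begin{lemma}
\label{lem:crude}
There is a constant $C_{m,M}$ such that $c(G)\leq C_{m,M}\cA(G)$ for all $G\in\cG_m$ with $r_G\leq M$.
\end{lemma}
\begin{proof}
Assume $\cA(G)<\infty$, so that $G^{\sim}G$ equals $I$ at infinity. We bound the cost of each factor in (\ref{eq:iwasawa}). Below, $C$ denotes various absolute constants. By Lemma \ref{lem:equiv} and Theorem \ref{thm:scalar}, the factor containing $\Gamma$ costs at most $\sum_j\alpha(g_jg_j^{\sim})$.

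For $f\in\cE$, write $T(f)=T(4y)^K$ with $y=f/(4K)$, where the integer $K$ is so large that $|y|\leq1/4$ on the axis. Lemma \ref{lem:shear} with $\gamma=1$ and Theorem \ref{thm:scalar} give $c(T(4y))\leq C\|y\|_1$. Therefore
\begin{equation}
c(T(f))\leq C\|f\|_1,\qquad f\in\cE. \label{eq:T}
\end{equation}

Next fix $j\neq k$, let $E_{jk}$ denote a matrix unit, and for $f\in\cR$ put
$$
X(f)=\begin{bmatrix}I&fE_{jk}+f^{\sim}E_{kj}\\0&I\end{bmatrix}.
$$
We claim that $c(X(f))\leq C\|f\|_1$. If $f\in\cE$, a balanced beam splitter on fields $j$ and $k$ conjugates $X(f)$ to the shears $T(f)$ and $T(-f)$ on these two fields, and (\ref{eq:T}) applies. If $u$ is all-pass, multiplication of field $j$ by $u$ is an element of $\cK_m$ that conjugates $X(f)$ to $X(uf)$.

Now let $f\neq0$ be any element of $\cR$ with $\|f\|_1<\infty$. Then $(1+\omega^2)|f(\imath\omega)|$ is even and is continuous on $[0,\infty]$. By the Weierstrass theorem there is a polynomial $h$ in $1/(1+\xi)$, positive for $0\leq\xi\leq\infty$, such that $w=h/(1+s)$ satisfies $|w|^2>|f|$ on the axis and $\|w^2\|_1\leq2\|f\|_1$. Put $f_\pm=(w\pm f/w)/2$. Then $0<|f_\pm|\leq|w|$ on the axis, and
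$$
f=f_+^2-f_-^2,\qquad f_\pm^2=(f_\pm/f_\pm^{\sim})\,(f_\pm f_\pm^{\sim}).
$$
Each square is an all-pass function times an element of $\cE$ of norm at most $2\|f\|_1$. Since $X$ turns sums into products, the claim follows.

The last factor in (\ref{eq:iwasawa}) is the product of the shears $T(Y_{jj})$ and the matrices $X(Y_{jk})$, $j<k$. The matrix $L$ is the product, in a suitable order, of the matrices $I+L_{jk}E_{jk}$, $j<k$. The constant rotation $(q_k,p_k)\mapsto(-p_k,q_k)$ conjugates the corresponding element of $\cG_m$ to $X(L_{jk})$. Adding these bounds and using the last assertion of Lemma \ref{lem:iwasawa} completes the proof.
\end{proof}

The constant in Lemma \ref{lem:crude} is not sharp. We remove it by building an efficient approximation to $G$ and applying the lemma only to the error.

\begin{theorem}
\label{thm:fact}
$c(G)=\cA(G)$ for every $G\in\cG_m$.
\end{theorem}
\begin{proof}
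By (\ref{eq:sub}), $c(G)\geq\cA(G)$. For the reverse inequality assume $\cA(G)<\infty$. We approximate the last two factors of (\ref{eq:BM}) by rational matrices.

By (\ref{eq:finite}), the matrix $(1+\omega^2)(G^{\dag}G-I)$ is continuous for $0\leq\omega\leq\infty$. So are its ordered eigenvalues $(1+\omega^2)(e^{2r_j}-1)$. Approximate these uniformly by positive polynomials $h_{j\nu}$ in $1/(1+\xi)$, $\nu=1,2,\ldots$, and put $\lambda_{j\nu}=1+h_{j\nu}/(1+\xi)\in\Lambda$. Then $\frac12\log\lambda_{j\nu}\to r_j$ pointwise, and all these functions are bounded by a fixed multiple of $1/(1+\omega^2)$.

For $\omega>0$ write $\Theta V_\omega\Theta^{\dag}=\diag(v(\omega),v(-\omega)^{\#})$. This defines a measurable unitary function $v$ on the whole line. Choose $\theta$ such that $e^{\imath\theta}$ is an eigenvalue of $v(\omega)$ only on a null set, which is possible by Fubini's theorem. Then
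$$
v=e^{\imath\theta}(H-\imath I)(H+\imath I)^{-1}
$$
almost everywhere, with $H$ measurable and Hermitian. By the theorems of Lusin and Weierstrass, $H$ is an almost everywhere limit of Hermitian matrix polynomials in $\omega$. Substituting these for $H$ gives rational unitary functions. By (\ref{eq:K}) we obtain $V^{(\nu)}\in\cK_m$ with $V^{(\nu)}(\imath\omega)\to V_\omega$ for almost every $\omega>0$.

Let
$$
G_\nu=\diag\big(Z(\lambda_{1\nu}),\ldots,Z(\lambda_{m\nu})\big)V^{(\nu)},\qquad E_\nu=GG_\nu^{-1}\in\cG_m .
$$
Then $G_\nu^{\dag}G_\nu\to G^{\dag}G$ for almost every $\omega>0$. The matrix $E_\nu^{\dag}E_\nu$ is similar to $(G^{\dag}G)(G_\nu^{\dag}G_\nu)^{-1}$, so $r_{E_\nu}\to0$ almost everywhere. By (\ref{eq:sub}), $r_{E_\nu}\leq M/(1+\omega^2)$ with $M$ independent of $\nu$. Theorem \ref{thm:scalar}, Lemma \ref{lem:crude} and dominated convergence now give
$$
c(G)\leq c(E_\nu)+c(G_\nu)\leq C_{m,M}\cA(E_\nu)+\sum_j\alpha(\lambda_{j\nu})\longrightarrow\cA(G),
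$$
which proves the theorem.
\end{proof}

\section{Pure cascade realization at optimal pump cost}
\label{sec:main}
The factors $U_k$ in (\ref{eq:word}) may be unstable. The scalar all-pass factor removes this defect, and we arrive at the main result.

\begin{theorem}
\label{thm:main}
Let $G$ be the transfer function of a linear quantum stochastic system with $m$ fields and no poles on the imaginary axis, or more generally any element of $\cG_m$.
\begin{description}
\item[(i)] Every parametric network that realizes $G$ up to an all-pass factor has $\cP\geq\cA(G)$.
\item[(ii)] Suppose $\cA(G)<\infty$ and let $\delta>0$. There is a stable scalar all-pass function $b$ such that $bG$ is exactly the transfer function of a finite, stable, pure cascade of interferometers, empty cavities and sections, on $m$ fields, with $\cP<\cA(G)+\delta$.
\end{description}
Thus the pump cost of $G$ is $\cA(G)$. In particular, $G$ has a parametric realization up to an all-pass factor if and only if $G^{\sim}G=I+O(s^{-2})$.
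\end{theorem}
\begin{proof}
(i) Let $\hat G$ be the full transfer function of the network. The singular values of its submatrix $bG$ are at most the corresponding singular values of $\hat G$. Hence $r_G\leq r_{\hat G}$, and Theorem \ref{thm:bound} applies.

(ii) By Theorem \ref{thm:fact} there is a factorization (\ref{eq:word}) with $\sum_k\alpha(\lambda_k)<\cA(G)+\delta$. Replace each $Z(\lambda_k)$ by the transfer function of the section from Lemma \ref{lem:section}. The two differ by an all-pass function acting on the first field, which we absorb into $U_{k-1}$.

Let $h_k$ be a real polynomial, with all roots in the open right half plane, that cancels the poles of $U_k$ in that half plane. Then $b_k=h_k/h_k^{\sim}$ is a stable all-pass function and $b_kU_k$ is a stable element of $\cK_m$. By (\ref{eq:K}) it corresponds to a rational inner matrix. By the Blaschke--Potapov factorization, such a matrix is the product of a constant unitary matrix and factors
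$$
I-\frac{2\kappa}{s+\kappa+\imath\Delta}\,ee^{\dag},\qquad\kappa>0,\quad\Delta\in\mathbb R,\quad e\in\mathbb C^m,\quad |e|=1.
$$
These factors are the transfer functions of empty cavities; this is the passive cascade realization of \cite{Nurd10,Pet11}. Scalars commute with all the factors, so the resulting cascade has transfer function $bG$ with $b=b_0\cdots b_N$. Its components are stable, hence so is the cascade, and its pump amplitude is $\sum_k\alpha(\lambda_k)$. The last assertion follows from (\ref{eq:finite}).
\end{proof}

We next consider pump power. Let $\Pi_N(G)$ be the infimum of $\sum_k\epsilon_k^2$ over the networks with at most $N$ crystals that realize $G$ up to an all-pass factor.

\begin{corollary}
\label{cor:power}
If $G\in\cG_m$ and $\cA(G)<\infty$, then $\Pi_N(G)\geq\cA(G)^2/N$ for all $N\geq 1$, and $N\Pi_N(G)\to\cA(G)^2$ as $N\to\infty$. The same holds if only the cascades of Theorem \ref{thm:main} are allowed.
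\end{corollary}
\begin{proof}
The lower bound follows from $\cA(G)\leq\cP\leq\sum_k\epsilon_k$ and the Cauchy--Schwarz inequality. For the limit we may assume $\cA(G)>0$, since otherwise $G\in\cK_m$ needs no crystal. Fix a factorization (\ref{eq:word}) with $N_0$ elementary factors of total area $a<\cA(G)+\delta$.

If $\lambda$ is elementary and $\lambda^{(t)}=1+t(\lambda-1)$, then $\lambda^{(t')}/\lambda^{(t)}$ is elementary for $0\leq t<t'\leq1$. Its area is $\alpha(\lambda^{(t')})-\alpha(\lambda^{(t)})$, which is continuous in $t$ and $t'$. For $N>N_0$ we can therefore split the $k$th factor into $\lceil\alpha(\lambda_k)(N-N_0)/a\rceil$ elementary factors, each of area at most $a/(N-N_0)$. The resulting cascade has at most $N$ crystals and pump power at most $a^2/(N-N_0)$. Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

Systems with active couplings or static squeezing can have infinite area. They can still be reproduced on a band, and the cost of doing so obeys the same law.

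\begin{corollary}
\label{cor:band}
Let $G\in\cG_m$ and $\Omega>0$. Let $\cP_\eta$ be the infimum of $\cP$ over the parametric networks whose transfer function $\hat G$, between $m$ input and $m$ output fields, satisfies $\|\hat G(\imath\omega)-b(\imath\omega)G(\imath\omega)\|\leq\eta$ for $|\omega|\leq\Omega$ and some all-pass $b$. Then
$$
\lim_{\eta\downarrow0}\cP_\eta=\frac1{2\pi}\int_{-\Omega}^{\Omega}r_G(\omega)\,d\omega .
$$
The same holds if only the cascades of Theorem \ref{thm:main} are allowed.
\end{corollary}
\begin{proof}
For $\eta<1$, the product of the $m$ largest singular values of $\hat G$ is at least $(1-\eta)^me^{r_G}$ on the band. Theorem \ref{thm:bound} thus gives the lower bound.

For the upper bound use (\ref{eq:iwasawa}). Each $g_j(\imath\omega)$ is either always positive or real for only finitely many $\omega$. So we can choose $\Omega'>\Omega$, arbitrarily close to $\Omega$, such that no $g_j(\pm\imath\Omega')$ is a negative real number. Let $\phi_K=1/(1+(\xi/\Omega'^2)^K)$. Define $G_K$ by replacing $\Gamma$, $L$ and $Y$ with
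$$
I+\phi_K(\Gamma-I),\qquad I+\phi_K(L-I),\qquad\phi_KY .
$$
Near $\pm\Omega'$ the segment from $1$ to $g_j(\imath\omega)$ stays away from zero. Elsewhere $\phi_K$ tends uniformly to $0$ or $1$. Hence, for large $K$, the new diagonal entries are uniformly bounded away from zero, $G_K\in\cG_m$, and $r_{G_K}$ is at most a fixed multiple of $\phi_K\leq\min(1,\Omega'^2/\omega^2)$. Also $G_K\to G$ uniformly on compact subsets of $|\omega|<\Omega'$. By dominated convergence, $2\pi\cA(G_K)\to\int_{-\Omega'}^{\Omega'}r_G\,d\omega$. Apply Theorem \ref{thm:main} to $G_K$.
\end{proof}

If $D$ is orthogonal then $r_G=O(1/|\omega|)$, so this cost grows at most logarithmically with $\Omega$. It remains to show that the second mode in a section and the all-pass factor are both needed.

\begin{proposition}
\label{prop:one}
Suppose that a cascade of parametric networks, each with at most one mode, realizes $G$ up to an all-pass factor. Then, however many fields it uses, $\cP\geq\sup_\omega|\omega|\,r_G(\omega)$.
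\end{proposition}
\begin{proof}
A one-mode component has $W=\Delta\J$, $P^2=\epsilon^2I$ and $C^{\top}C=2\kappa I$, where $\epsilon$ is its pump amplitude. If $\kappa=0$ its squeezing spectrum vanishes. Otherwise
$$
(sI-A)^{-1}=\frac{(s+\kappa)I+W+P}{d(s)},\qquad d(s)=(s+\kappa)^2+\Delta^2-\epsilon^2 .
$$
The part of its transfer function that anticommutes with the symplectic form is $-CPC^{\top}D/d$, which has rank at most two. So at most one squeezing parameter $r$ is nonzero, and
\begin{equation}
r(\omega)\leq\sinh r(\omega)=\frac{2\kappa\epsilon}{|d(\imath\omega)|}\leq\frac{\epsilon}{|\omega|}, \label{eq:dpa}
\end{equation}
because $\Im d(\imath\omega)=2\kappa\omega$. Sum over the components using (\ref{eq:sub}), and pass to the submatrix $bG$.
\end{proof}

\begin{example}
Consider a NOPA whose two modes are detuned in opposite directions:
$$
A=-\frac\gamma2I_4+\Delta\begin{bmatrix}\J&0\\0&-\J\end{bmatrix}+\frac\epsilon2\begin{bmatrix}0&\sigma\\ \sigma&0\end{bmatrix},\qquad C=-B=\sqrt\gamma I_4,\qquad D=I_4,
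$$
with $\epsilon=0.6\gamma$. The matrix $A$ is normal, with eigenvalues $-(\gamma\pm\epsilon)/2\pm\imath\Delta$ for all four choices of signs. It follows that
$$
r_G(\omega)=\frac12\sum_{\pm}\log\frac{(\omega\pm\Delta)^2+(0.8\gamma)^2}{(\omega\pm\Delta)^2+(0.2\gamma)^2},\qquad\cA(G)=\epsilon .
$$
For $\Delta=0$ and $\gamma=7.2\times10^7$ this is the example of \cite{NGP16}. The NOPA has one crystal of amplitude $4.32\times10^7$, and the cascade found there has two of amplitude $2.16\times10^7$. By Corollary \ref{cor:power}, they have the least possible pump power for $N=1$ and $N=2$, respectively. This explains the factor of one half.

For $\Delta\neq0$ the pump cost is still $\epsilon$. However, $r_G(\Delta)>\log4$, so by Proposition \ref{prop:one} every realization by a cascade of DPAs and empty cavities needs $\cP>|\Delta|\log4$. Replacing a NOPA by DPAs can therefore increase the pump amplitude by an arbitrarily large factor.
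\end{example}

\begin{example}
Consider the stable detuned DPA with $A=-I_2+\Delta\J+\sigma$, $C=-B=\sqrt2I_2$, $D=I_2$ and $\Delta>1$. Suppose that a parametric network $(\hat A,\hat B,\hat C,\hat D)$ has exactly the same transfer function $G$ on its first field. The first diagonal block of the orthogonal matrix $\hat D$ is then $I_2$. Hence $G=I-\hat C_1(sI-\hat A)^{-1}\hat C_1^{\top}$, where $\hat C_1$ consists of the first two rows of $\hat C$.

Expanding at infinity shows that $E=\hat C_1/\sqrt2$ has orthonormal rows and $E\hat AE^{\top}=A$. Taking the parts that anticommute with $\J$ gives $E\hat PE^{\top}=\sigma$, so $\cP\geq1$. On the other hand, with $\Delta'=\sqrt{\Delta^2-1}$, equation (\ref{eq:dpa}) gives
$$
\cA(G)\leq\frac1\pi\int_{\mathbb R}\frac{d\omega}{\sqrt{1+(\omega-\Delta')^2}\sqrt{1+(\omega+\Delta')^2}} .
$$
The integral is the inner product of two translates of an $L^2$ function, and it tends to zero as $\Delta\to\infty$. Thus Theorem \ref{thm:main}(ii) fails if $b=1$ is imposed, even when auxiliary fields are allowed.
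\end{example}

\section{Conclusion}
\label{sec:concl}
For transfer functions without poles on the imaginary axis, the pump cost of realization by a parametric network, up to a scalar all-pass factor, is the area under the squeezing spectrum. When the area is finite, this cost is approached by exact, stable, pure cascades of components with at most two modes. The result also gives the asymptotically optimal pump power and the cost of approximation on a band. The construction gives no bound on the length of the cascade or on the degree of the all-pass factor. The tradeoff between these quantities and the excess pump, which matters for coherent feedback control, is not determined here.

\appendix
\section*{Proof of Theorem \ref{thm:scalar}}

Although only $\xi\geq0$ corresponds to real frequencies, we work on the whole circle $\mathbb T=\mathbb R\cup\{\infty\}$ of values of $\xi$. Its smooth structure is given by
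$$
z=\frac{\xi-\imath}{\xi+\imath}=e^{\imath\theta}.
$$
Let $\Lambda_0$ be the subgroup of those $\lambda\in\Lambda$ that have no zeros or poles on $\mathbb T$. We first show that smooth small errors can be corrected exactly at small cost. We then approximate $\log\lambda$ by Poisson kernels. The first lemma is an elementary relative of Fisher's theorem on convex combinations of finite Blaschke products \cite{Fish69}.

\begin{lemma}
\label{lem:cos}
Let $g$ be a real rational function of $\xi$ with no poles on $\mathbb T$, and let $\hat g_k$ be its Fourier coefficients in $\theta$. For every $\delta>0$ it is a finite sum $g=\sum_jt_j\gamma_j$, with cosines $\gamma_j$ and numbers $t_j>0$ such that $\sum_jt_j<\sum_k|\hat g_k|+\delta$.
\end{lemma}
\begin{proof}
Let $\mathcal Q$ be the algebra of complex rational functions of $z$ with no poles on $|z|=1$. The linear span of its elements of modulus one on the circle is a subalgebra. This subalgebra contains $z^{\pm1}$. It also contains $1/(z-a)$ for $|a|\neq1$, since
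$$
\frac{1-a^*z}{z-a}=-a^*+\frac{1-|a|^2}{z-a}.
$$
It is therefore all of $\mathcal Q$. Let $p(g)$ be the infimum of $\sum_jt_j$ over finite representations $g=\sum_jt_ju_j$ with $t_j>0$ and $u_j\in\mathcal Q$ of modulus one. Then $p$ is a finite seminorm on $\mathcal Q$, invariant under multiplication by $z$.

Write $g=\sum_{|k|<K}\hat g_kz^k+z^Kg_K^++z^{-K}g_K^-$, where $g_K^\pm=\sum_{k\geq0}\hat g_{\pm(K+k)}z^{\pm k}$. By partial fractions, for large $k$ the sequences $\hat g_{\pm k}$ are finite linear combinations of sequences $k^la^k$ with $|a|<1$. Hence the $g_K^\pm$ lie in a fixed finite dimensional subspace of $\mathcal Q$ and tend to zero. A seminorm is continuous on such a subspace, so $p(g)\leq\sum_k|\hat g_k|$. Finally, take real parts on $\mathbb T$. The real part of each $u_j$ is a cosine.
\end{proof}

\begin{lemma}
\label{lem:cont}
If $\mu_\nu\in\Lambda_0$ and $\mu_\nu\to1$ in $C^\infty(\mathbb T)$, then $c(Z(\mu_\nu))\to0$.
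\end{lemma}
\begin{proof}
Let $y\in\cE$ have degree at most two and be positive for $0\leq\xi<\infty$. When Lemma \ref{lem:shear} is applied to $y/4$, the three functions $\lambda_j$ are elementary and $\lambda_1\lambda_2=\lambda_3$. For every cosine $\gamma$ we get
$$
c(T(\gamma y))\leq6\,\alpha(1+y/2)\leq\|y\|_1 .
$$
The same holds for positive multiples of $y$. By Lemma \ref{lem:cos}, it follows that $c(T(gy))\leq\|y\|_1\sum_k|\hat g_k|$ for every $g$ as in that lemma.

Now let $f\in\cE$ have no poles on $\mathbb T$. Apply this bound to both terms of
$$
f=(1-\xi)f\cdot\frac1{1+\xi^2}+\xi f\cdot\frac{1+\xi}{1+\xi^2}.
$$
The function $\xi$ has a simple pole at infinity, where $f$ vanishes. So if $f\to0$ in $C^\infty(\mathbb T)$, then $\xi f\to0$ in $C^\infty(\mathbb T)$ as well, and
\begin{equation}
c(T(f))\to0 . \label{eq:Tcont}
\end{equation}

We suppress the index $\nu$. Collecting the zeros and poles of $\mu$ in the lower half of the $\xi$ plane gives a rational function $w$ with $|w|^2=\mu$ on $\mathbb T$ and $w(\infty)=1$. It has no zeros or poles in $|z|\leq1$. Thus $\arg w$ is the conjugate function of $\frac12\log\mu$, normalized to vanish at $\xi=\infty$. Conjugation is continuous on $C^\infty(\mathbb T)$, so $w\to1$ there.

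Write $w=w_1+\imath w_2$ with real rational functions $w_1,w_2$ of $\xi$. For large $\nu$ we have $w_1>0$ on $\mathbb T$, and
$$
\begin{bmatrix}w_1&w_2/\mu\\-w_2&w_1/\mu\end{bmatrix}
=\begin{bmatrix}1&0\\-w_2/w_1&1\end{bmatrix}\begin{bmatrix}w_1&0\\0&1/w_1\end{bmatrix}\begin{bmatrix}1&w_2/(\mu w_1)\\0&1\end{bmatrix}.
$$
All four matrices are even in $s$ and have determinant one, so they lie in $\cG_1$. The left side has squared Frobenius norm $\mu+1/\mu$, as does $Z(\mu)$. The three factors have the same Frobenius norms as
$$
T(w_2/w_1),\qquad T(w_1-1/w_1),\qquad T(w_2/(\mu w_1)).
$$
Lemma \ref{lem:equiv} and (\ref{eq:Tcont}) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
Let $\Lambda_1$ be the subgroup of $\Lambda_0$ defined by $\lambda=1+O(\xi^{-2})$.

{\em Step 1: the case $\lambda\in\Lambda_1$.} The function $\phi=(1+\xi^2)\log\lambda$ is smooth on $\mathbb T$, and we regard it as a function of $\theta$. For $0<\rho<1$ let $p_\rho$ be the Poisson kernel, normalized to have mean one. Then
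$$
\frac{p_\rho(\theta-\theta')}{1+\xi^2}=\frac{1-\rho^2}{|\xi-\imath-\rho e^{\imath\theta'}(\xi+\imath)|^2}
$$
is the reciprocal of a quadratic polynomial in $\xi$ that is positive on $\mathbb R$. With $\theta_k=2\pi k/K$, put
$$
y_k=\frac{|\phi(\theta_k)|}K\,\frac{p_\rho(\theta-\theta_k)}{1+\xi^2},\qquad\lambda_{\rho,K}=\prod_{k=1}^K(1+y_k)^{{\rm sgn}\,\phi(\theta_k)}\in\Lambda_0 .
$$
Each $1+y_k$ is elementary or equal to $1$. Therefore
$$
c(Z(\lambda_{\rho,K}))\leq\frac1{4\pi}\sum_k\|y_k\|_1 .
$$
For fixed $\rho$, the functions $y_k$ are $O(1/K)$ in every $C^l$ norm, uniformly in $k$. Replacing each $\log(1+y_k)$ by $y_k$ thus changes $\log\lambda_{\rho,K}$ by $O(1/K)$ in every such norm. By the convergence of Riemann sums, as $K\to\infty$,
$$
\log\lambda_{\rho,K}\to\frac{p_\rho*\phi}{1+\xi^2}\ \text{ in }C^\infty(\mathbb T),\qquad(1+\xi^2)\sum_ky_k\to p_\rho*|\phi|\ \text{ uniformly}.
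$$
As $\rho\to1$, we have $p_\rho*\phi\to\phi$ in $C^\infty(\mathbb T)$ and $p_\rho*|\phi|\to|\phi|$ uniformly. The weight $1/(1+\omega^4)$ is integrable. A diagonal choice of $\rho$ and $K$ therefore gives a sequence $\lambda_\nu$ with $\lambda/\lambda_\nu\to1$ in $C^\infty(\mathbb T)$ and $\limsup_\nu c(Z(\lambda_\nu))\leq\alpha(\lambda)$. By Lemma \ref{lem:cont}, $c(Z(\lambda/\lambda_\nu))\to0$. Hence $c(Z(\lambda))\leq\alpha(\lambda)$.

{\em Step 2: reduction to $\Lambda_1$.} Let $\Lambda'$ consist of those $\lambda\in\Lambda$ with the following property. For every $\delta>0$ one can write $\lambda=\lambda'\lambda''$, where $\lambda''\in\Lambda_1$ and $\lambda'$ is a product of elementary functions and their inverses whose areas sum to less than $\delta$. For such $\lambda$, Step 1 gives
$$
c(Z(\lambda))\leq\delta+\alpha(\lambda'')\leq2\delta+\alpha(\lambda).
$$
It therefore suffices to prove that $\Lambda'=\Lambda$. The set $\Lambda'$ is a group. It also contains every function that can be moved into $\Lambda'$ by elementary factors of arbitrarily small total area. We show that it contains three families.

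(a) Let $\lambda\in\Lambda_0$, with $\lambda=1+\beta/\xi+O(\xi^{-2})$ and $\beta\neq0$. The function
$$
1+\frac{|\beta|(1+\xi)}{\xi^2+K^2}
$$
is elementary, lies in $\Lambda_0$ for large $K$, and has area tending to zero as $K\to\infty$. Multiplication or division by it moves $\lambda$ into $\Lambda_1$. Thus $\Lambda_0\subset\Lambda'$.

(b) Let $\lambda=(\xi+a)^2/(\xi^2+1)$ with $a>0$. Multiplication by the elementary function $1+\tau^2/(\xi+a)^2$, whose area is $O(\tau^2)$, moves $\lambda$ into $\Lambda_0$. Thus $\lambda\in\Lambda'$.

(c) Let $\lambda=(\xi+a)(\xi+a')/(\xi^2+1)$ with $0<a<a'$. Put $\tau=(a'-a)/(2K)$ and $a_j=a+j\tau$. The functions
$$
\frac{(\xi+a_{2k-1})^2}{(\xi+a_{2k-2})(\xi+a_{2k})}=1+\frac{\tau^2}{(\xi+a_{2k-2})(\xi+a_{2k})},\qquad k=1,\ldots,K,
$$
are elementary, and their total area is $O(K\tau^2)=O(1/K)$. Their product with $\lambda$ is
$$
\frac{\prod_{k=1}^K(\xi+a_{2k-1})^2}{(\xi^2+1)\prod_{k=1}^{K-1}(\xi+a_{2k})^2},
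$$
which lies in the group generated by the functions in (b). Thus $\lambda\in\Lambda'$.

Finally, the real zeros and poles of any $\lambda\in\Lambda$ are negative. Their total number is even, because the numerator and denominator have equal degree. They can be removed in pairs by the functions in (b) and (c) and their inverses, which leaves an element of $\Lambda_0$. Hence $\Lambda'=\Lambda$.
\end{proof}

\end{document}
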